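# How Good Are Four Sensors? A Sharp Bound for Planar Bounded Uncertainty Sensing Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each sensor in a network confines a target to a convex polygonal region of the plane, and that uncertainty is measured by the area of the intersection of these regions. Isler and Bajcsy used the minimum enclosing parallelogram to show that six sensors come within a factor 2 of the whole network. Isler and Magdon-Ismail obtained the same factor with four sensors. We ask what it costs to replace the four sides of an enclosing quadrilateral by four actual measurements. We show that it costs nothing for a parallelogram, and a factor of $(1+\sqrt5)/3$ in the worst case for a general quadrilateral. We then determine the exact guarantee for four sensors: some four always come within a factor $1+1/\sqrt5\approx1.447$ of the whole network, and no smaller factor is possible. This is also the optimal constant in the planar quantitative Helly theorem for area.

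**Note to Practitioners**

Three convex measurements may fail to bound a target's position even when the full network bounds it. We prove that the best four always give an area less than 45% above that of the full network. The guarantee assumes that the measurements are planar and convex, and that the regions are known when the selection is made.

**Index Terms:** Sensor selection, localization, circumscribed polygons, quantitative Helly theorem.

## I. INTRODUCTION

This paper concerns the accuracy that is lost when a target is localized with a few sensors from a large network. In the bounded uncertainty model, every sensor reports a convex region containing the target, and reports are combined by intersection. Since energy and bandwidth are limited, one would like to keep only a few reports without greatly enlarging the intersection.

Isler and Bajcsy [1] enclosed the intersection of all reports in a parallelogram of at most twice its area. A side of this parallelogram may touch the intersection only at a vertex. No sensor need supply such a side, so they paid for it with two sensors, which leads to six in total. Isler and Magdon-Ismail [2] later showed that four sensors achieve the factor 2, and that four are sometimes necessary.

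In discrete geometry, the existence of such a factor is the planar case of the volume Helly theorem of Bárány, Katchalski and Pach [3]. Subsequent work addressed its growth with the dimension [4], [5], factors close to 1 for larger subfamilies [6], and a colorful planar version [7]. To our knowledge, 2 is the best factor previously proved for four sets.

A related problem allows the four sides to be chosen freely. Every convex region lies in a quadrilateral of at most $\sqrt2$ times its area [8]. Kuperberg [9] conjectured that the right factor is $3/\sqrt5$. This has been verified for pentagons [10], while the best general bound we know of is $(1-2.6\cdot10^{-7})\sqrt2$ [11]. These results do not select sensors, because the sides they use need not come from any measurement.

We first determine the cost of this restriction, for parallelograms (Section II-C) and for arbitrary quadrilaterals (Section II-D). In Section III, we use both answers to prove that the exact factor for four sensors is $1+1/\sqrt5$. The proof does not assume Kuperberg's conjecture. Section IV extends the result to non-polygonal convex measurements.

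**Notation**

The area of a set $A$ is $|A|$. We write
$$\varphi=\frac{1+\sqrt5}{2},\qquad \kappa=1+\frac1{\sqrt5}=1.4472\ldots,\qquad c=\frac{2\varphi}{3}=1.0786\ldots$$
For $u,v\in[0,\infty]$, let $h(u,v)=(1/u+1/v)^{-1}$. This function is continuous, nondecreasing, homogeneous and concave. In particular,
$$h(u,v)+h(u',v')\le h(u+u',v+v').\tag{1}$$

## II. THE FOUR-SENSOR PROBLEM

### A. Sensing model

We use the model of [1]. Each sensor in a finite set $S$ reports an intersection of finitely many closed half-planes that contains the target. For $S'\subseteq S$, let $\mu(S')$ be the intersection of the corresponding reports. The main case is that $P=\mu(S)$ is a bounded polygon of positive area.

**Definition 1:** A line, or a side of an enclosing polygon, is *flush* if it contains an edge of $P$. Each edge determines a closed half-plane containing $P$. We let $F(P)$ be the least area of an intersection of at most four of these half-planes.

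The half-plane of each edge contains the report of some sensor. Hence some set of at most four sensors achieves area at most $F(P)$. Ratios of areas are affine invariant, so we change coordinates freely.

### B. A lower bound

Let $P$ be a regular pentagon with unit edges, and let five sensors report its five half-planes. Omitting one sensor adds a triangle of area $\frac14\tan72^\circ$ to $|P|=\frac54\cot36^\circ$. Since $\tan36^\circ\tan72^\circ=\sqrt5$, we get $F(P)=\kappa|P|$.

The example can be realized by cameras, whose reports are cones. Place a camera far out on the line of each edge, with one boundary ray along that line.

The pentagon also lies in a trapezoid with bases 1 and 2 and area $\frac{3}{\sqrt5}|P|$. Three sides of this trapezoid are flush, and the longer base touches $P$ at a vertex. Thus $F(P)$ can be $c$ times the area of an enclosing quadrilateral.

### C. Enclosing parallelograms

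We use the following property of the minimum enclosing parallelogram.

**Property 1 ([13]; see also [14, Lemma 6]):** Every convex polygon has a minimum-area enclosing parallelogram with two adjacent flush sides.

Call a side of a convex quadrilateral *narrow* if the lines of its two neighbors are parallel or meet beyond it. Of two opposite sides, at least one is narrow.

**Lemma 2:** Let $Q\supseteq P$ be a convex quadrilateral. Suppose that a narrow side touches $P$ and that both of its neighbors are flush. Then this side can be replaced by a flush line without increasing the area.

**Proof:** If the neighbors are parallel, the area is their distance times the length of the chord midway between them. Use an edge of $P$ that meets this chord nearest to the given side.

Otherwise, take the neighbors as coordinate axes. We may assume that the side touches $P$ only at a vertex $(u,v)\neq(0,0)$. A supporting line through this vertex with direction $(k,-1)$ cuts from the quadrant a triangle of area $uv+(v^2k+u^2/k)/2$. This is convex in $k$, so it is largest along one of the two edges at the vertex. If one of these edges lies on an axis, the function is monotone and is largest along the other. ∎

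**Theorem 3:** If a parallelogram $\Pi$ contains the convex polygon $P$, then $F(P)\le|\Pi|$.

**Proof:** By Property 1, we may assume that $\Pi=[0,1]^2$, that all its sides touch $P$, and that its left and bottom sides are flush. If a third side is flush, Lemma 2 finishes the proof. Otherwise the top and right sides touch $P$ at single vertices $N=(s,1)$ and $E=(1,t)$.

Suppose $s\le1/2$. Replace the top side by the line of the upper edge of $P$ just to the right of $x=1/2$. The area does not increase, and this line has negative slope. The right side therefore disappears or is narrow, and Lemma 2 applies. The case $t\le 1/2$ is symmetric.

Now let $s,t>1/2$, and put $u=1-s$, $v=1-t$. For $\alpha\beta<1$, consider the quadrilateral bounded by the axes and the lines
$$y=1+\alpha(x-s),\qquad x=1+\beta(y-t).$$
By the shoelace formula, its area is $1+\Psi(\alpha,\beta)/(2-2\alpha\beta)$, where
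$$\Psi(\alpha,\beta)=\alpha\beta(\alpha s^2+\beta t^2+2uv)-\alpha(2s-1)-\beta(2t-1).$$
Fix $\alpha,\beta>0$ so that these lines contain the edge to the left of $N$ and the edge below $E$. If $N=E$, the resulting quadrilateral lies in $\Pi$. Otherwise $u,v>0$, and we set $m=v/u$.

The other edge at $E$ has a parameter $\beta'\in[-1/m,0]$. The function $\Psi(\alpha,\cdot)$ is convex, $\Psi(\alpha,0)<0$, and
$$\Psi(\alpha,-1/m)=\Big(1+\frac\alpha m\Big)\Big(\frac{2t-1}{m}-\alpha s^2\Big).$$
So if $\alpha s^2\ge(2t-1)/m$, then $\Psi(\alpha,\beta')\le0$ and we are done. By symmetry, we are also done if $\beta t^2\ge(2s-1)m$.

If both inequalities fail, then $\alpha\beta<(2s-1)(2t-1)/(st)^2\le1$, and
$$\frac{\Psi(\alpha,\beta)}{\alpha\beta}<\frac{2t-1}{m}+(2s-1)m+2uv-\frac{t^2}{m}-s^2m=2uv-\frac{v^2}{m}-u^2m=0.$$
The flush quadrilateral given by $\alpha$ and $\beta$ then has area less than 1. ∎

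The minimum enclosing parallelogram has area at most $2|P|$ [1, Lemma 3], so Theorem 3 already recovers the planar guarantee of [2].

### D. Enclosing quadrilaterals

**Property 2 (see [11, Proposition 2.1]):** The midpoint of every side of a minimum-area quadrilateral containing $P$ belongs to $P$.

**Theorem 4:** If a convex quadrilateral $Q$ contains the convex polygon $P$, then $F(P)\le c|Q|$. The constant $c$ is optimal.

**Proof:** Optimality was shown in Section II-B. We may assume that $P$ has at least five edges and that $Q$ has minimum area.

We first recall why three sides of $Q$ can be taken flush, a known fact (see [15]). Suppose that two sides with a common vertex $A$ touch $P$ only at their midpoints $X$ and $Y$. Slide $A$ parallel to $XY$, letting these sides pivot about $X$ and $Y$.

The line $XY$ forms a fixed triangle with the lines of the other two sides. The quadrilateral is this triangle, plus the triangle $XAY$ of constant area, minus two triangles with fixed bases on the line $XY$. The area of each of the last two is the reciprocal of a nonconstant linear function of the displacement. So $|Q|$ is strictly concave in the displacement, which contradicts minimality.

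Thus no two non-flush sides are adjacent, and Lemma 2 makes every narrow side flush. We are done unless exactly one side is neither flush nor narrow.

Take its neighbors as axes, and let it join $(2,0)$ to $(0,2)$. The opposite side joins $(p,0)$ to $(0,q)$, where we may assume $0<p\le q<2$. With $r=\sqrt{pq}$, we have $|Q|=(4-r^2)/2$.

The lines of the two edges of $P$ at $(1,1)$ meet the axes at $(\xi_1,0)$ and $(0,\xi_2)$, respectively. By Property 2,
$$1+p/2\le\xi_1<2,\qquad 1+q/2\le\xi_2<2.$$
Put $\xi=\max(\xi_1,\xi_2)$ and $G=(2-\xi)^2/(\xi-1)$. Note that $G$ decreases in $\xi$ and equals $3(c-1)$ at $\xi=\varphi$. We have three bounds:

(i) Replacing the non-flush side by one of the two edges gives $F(P)\le|Q|+G/2$. This suffices if $G\le(c-1)(4-r^2)$.

(ii) The two edges and the two axes give $F(P)\le(\xi_1+\xi_2)/2\le\xi$.

(iii) The polygon lies in the strips $0\le y\le\xi$ and $p\le x+py/q\le\max(\xi,1+p/q)$. By Theorem 3, $F(P)\le\xi\,(\max(\xi,1+p/q)-p)$.

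If $r\le1$, use (i) when $\xi\ge\varphi$. When $\xi\le\varphi$, bound (ii) gives $F(P)\le 3c/2\le c|Q|$.

Let $r>1$. If $\xi\ge5/3$, then $r\le q\le2(\xi-1)$ gives
$$\frac{G}{4-r^2}\le\frac{2-\xi}{4\xi(\xi-1)}\le\frac3{40}<c-1,$$
and (i) suffices. If $\xi\ge c(2+r)/2$, then $\xi\ge\varphi$ and $2-\xi\le(2-\varphi)(2-r)$. Hence $G\le3(c-1)(2-r)^2\le(c-1)(4-r^2)$, and (i) suffices again.

In the remaining case, $\xi<5/3$ and $\xi<c(2+r)/2$. Then $r-p\le q/4\le(\xi-1)/2\le2-\xi$, so $\xi-p\le2-r$. Also, with $w=r/q\in(r/2,1]$,
$$(2-r)-(1+p/q-p)=(1-w)(1+w-r)\ge0.$$
Therefore (iii) gives $F(P)\le\xi(2-r)\le c|Q|$. ∎

## III. THE SHARP BOUND

We now prove that $F(P)\le\kappa|P|$. Suppose, for a contradiction, that
$$F(P)>\kappa|P|.\tag{2}$$
The area of an intersection of half-planes is lower semicontinuous, so (2) survives small perturbations of the vertices. We may therefore assume:

- **(G1)** No two distinct segments joining vertices of $P$ are parallel.
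- **(G2)** If $A,B,C$ are distinct vertices, then $A+C-B$ is not on the boundary of $P$.

### A. Frames

A parallelogram $M$ is *inscribed* if its four corners lie on the boundary of $P$. Choose coordinates in which $M=[0,1]^2$. In these coordinates, let $f=F(P)$, and let $P$ have width $a$ and height $b$.

A *frame* of $M$ is a choice, at each corner, of an edge of $P$ containing that corner. There are two choices at a vertex of $P$, and one elsewhere.

Let the absolute slopes of the chosen edges be $u_1,u_2$ at the top corners and $m_1,m_2$ at the bottom corners, with index 1 on the left. Their half-planes intersect in $M$ together with a triangle on each side of $M$, possibly degenerate or unbounded. The left and right triangles have total height $\sigma$, and the top and bottom triangles have total height $\tau$, where
$$\sigma=\frac1{u_1+m_1}+\frac1{u_2+m_2},\qquad \tau=h(u_1,u_2)+h(m_1,m_2).$$

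**Lemma 5:** Under (2), every inscribed parallelogram satisfies
$$ab\ge f>\kappa(a+b)/2.\tag{3}$$
Moreover, $f=(1+z)^2/(2z)$ for some $z>1.539$. Every frame satisfies $\sigma+\tau\ge z+1/z$ and has one of two types:

- *tall:* $\sigma\le1/z$ and $\tau\ge z$;
- *wide:* $\sigma\ge z$ and $\tau\le1/z$.

**Proof:** Join each side of $M$ to a point of $P$ farthest beyond it. This gives $|P|\ge(a+b)/2$, an estimate used in the proof of the $\sqrt2$ bound in [12], [11]. Together with (2) and Theorem 3, it yields (3).

Hence $f>\kappa\sqrt f$, so $f>\kappa^2>2.0944$. This gives $z>1.539$.

The half-planes of a frame enclose area $1+(\sigma+\tau)/2\ge f$, so $\sigma+\tau\ge z+1/z$. By (1), $\tau\le1/\sigma$. Thus $\sigma\notin(1/z,z)$, and the bounds on $\tau$ follow. ∎

### B. Choosing the parallelogram

**Lemma 6:** Under (2), (G1) and (G2), there are an inscribed parallelogram $M$ and coordinates $M=[0,1]^2$ with the following properties. The two top corners are vertices of $P$, and the two bottom corners are not. The frame using the steeper edge at both top corners is tall, and the other three frames are wide.

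**Proof:** *Largest parallelograms.* Fix an oriented direction $\theta$ and regard it as horizontal. Let $H(\ell)$ be the length of the interval of levels at which the horizontal chord of $P$ has length at least $\ell$. The function $H$ is concave, so $\ell H(\ell)$ has a unique maximizer $\ell^*$. By (G1), $\ell^*$ is less than the longest chord length.

The largest parallelograms in $P$ with two horizontal sides therefore all have the same two levels and the same horizontal side length $\ell^*$. They are inscribed. Their area is continuous in $\theta$, by compactness and because a slightly shrunken parallelogram can be rotated inside $P$.

Only finitely many inscribed parallelograms have two corners at vertices of $P$. Indeed, by (G1) the other two corners lie on distinct, nonparallel edges. They are determined by these edges, since their sum or difference is prescribed. Call $\theta$ *exceptional* if it is parallel to a side of such a parallelogram or to an edge of $P$.

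*The pivot.* For non-exceptional $\theta$, the largest parallelogram $M(\theta)$ is unique. Normalize it to the unit square. The left derivative of $\ell H(\ell)$ at $\ell^*$ is $1-\tau$ for the frame with the smaller slopes. The right derivative is $1-\tau$ for the frame with the larger slopes. By maximality and Lemma 5, the first frame is wide and the second is tall. Hence exactly one corner of $M(\theta)$ is a vertex of $P$, and switching the edge there changes the type. Call this corner the *pivot*.

Between consecutive exceptional directions, $M(\theta)$ varies continuously. The position of the pivot (top left, top right, and so on) is therefore constant, as are the pivot vertex and the edges containing the other corners. Replacing $\theta$ by $\theta+\pi$ moves the pivot to the opposite position. So the position changes at some exceptional direction $\theta_0$.

Let $M^-$ and $M^+$ be limits of $M(\theta)$ along sequences tending to $\theta_0$ from the two sides. Both are largest parallelograms for $\theta_0$. By continuity of $\tau$, each inherits two frames of opposite types that differ only at its pivot.

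*The limits coincide.* Suppose $M^-\ne M^+$. Then at one of the two levels, say the bottom, their sides lie in an edge of $P$ longer than $\ell^*$. Every frame of either parallelogram has a bottom slope equal to zero, so its $\tau$ does not depend on the choices at the bottom. Both pivots are thus top corners. By (G1), the two parallelograms have the same top side, and at most one of its ends is a vertex. The pivots then have the same position, a contradiction.

So $M=M^-=M^+$ has two corners at vertices, and by (G2) only two. The type of its frames depends on both choices. Since $\tau$ is monotone in each slope, either only the frame with both larger slopes is tall, or only the frame with both smaller slopes is wide. Exchanging the axes interchanges these cases, so assume the first.

Suppose that one of the two corners is at the top and the other at the bottom. Then the top and bottom triangles of the tall frame each also belong to a wide frame. This gives $z\le\tau\le2/z$, which is false. After a reflection, both corners are at the top. ∎

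### C. An inequality for the wide frames

The following estimate lets us combine two wide frames without assuming any symmetry.

**Lemma 7:** Let $0\le t\le0.08$, $z=\varphi-t$ and $\delta=0.309+1.44t$. For $i,m>0$ and $0\le s\le1/z$, put
$$\rho=\frac1{i+m},\qquad \eta=\frac{i}{1+is},\qquad L=0.34+0.16zs.$$
If $\rho+s\ge z$ and $\rho+\eta+s\ge z+\delta$, then
$$\Big(\frac1m-\rho-\eta\Big)\Big(\frac1i+\frac1m\Big)\ge\Big(\frac1m-L\Big)^2.$$

**Proof:** The left side equals $1/m^2-(1-\eta s)/(m\rho)$. The claim is therefore $(1-\eta s)/\rho+L^2m\le2L$. Since $m\le1/\rho-\eta$, it suffices to show
$$1+L^2\le2L\rho+\eta(s+L^2\rho).$$
Put $d=z-s$ and $k=s+L^2d$. As $L\le1/2$ and $s<1$,
$$k\le0.405+0.75s\le0.68+0.49s\le2L.$$
The hypotheses say that $\rho\ge d$ and $\rho-d+\eta\ge\delta$. Hence
$$2L\rho+\eta(s+L^2\rho)\ge2Ld+k(\rho-d+\eta)\ge2Ld+k\delta.$$
It remains to prove
$$2Ld+\delta s-1-L^2(1-\delta z+\delta s)\ge0.$$
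Since $\delta z<1$, the left side is concave in $s$, and we need only check the endpoints.

At $s=0$, the condition is $z(0.68+0.1156\delta)\ge1.1156$. Its left side is at least $1.158-0.47t>1.12$.

At $s=1/z$, the condition is
$$z-\frac1z+\delta\Big(\frac z4+\frac3{4z}\Big)\ge1.25.$$
Here $z-1/z\ge1-1.41t$, and the bracket is at least $\sqrt3/2$. The left side is at least $1.267-0.17t>1.25$. ∎

### D. The main result

**Theorem 8:** Every convex polygon $P$ satisfies $F(P)\le\kappa|P|$, with equality for the regular pentagon.

**Proof:** Assume (2), (G1) and (G2), and take $M$ from Lemma 6. Let $i_j<o_j$ be the two absolute slopes at top corner $j$, and let $m_j$ be the absolute slope at the corner below it. Write $j'=3-j$, and put
$$\rho_j=\frac1{i_j+m_j},\qquad s_j=\frac1{o_j+m_j},$$
$$\beta=h(m_1,m_2),\qquad g=h(i_1,i_2),\qquad \gamma=h(o_1,o_2),\qquad B=\beta+g.$$
By Lemma 5, the tall frame gives
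$$s_1+s_2\le1/z,\qquad \gamma+\beta\ge z.\tag{4}$$
The two wide frames that use $i_j$ and $o_{j'}$ give
$$\rho_j+s_{j'}\ge z,\qquad \rho_j+s_{j'}+h(i_j,o_{j'})+\beta\ge z+1/z.\tag{5}$$
The polygon lies between the levels $-\beta$ and $1+g$, so $b\le1+B$. The tall frame shows that $a\le1+1/z$. By (1), (4) and (5),
$$B\le\frac1{\rho_1+\rho_2}\le\frac1{2z-1/z}<0.412.$$
We compare these quantities with their values for the regular pentagon. There $z=\varphi$, $f=f_0:=\varphi^3/2$ and $B=\beta=\beta_0:=(\varphi-1)/2=0.30901\ldots$

*Step 1: A lower bound on $B$.* The function $\psi(y)=\kappa y^2/(2y-\kappa)$ decreases on $[1,\kappa]$, and $\psi(1+\beta_0)=f_0$. From (3) we have $f>\kappa(f/b+b)/2$, and hence
$$f>\psi(b)\ge\psi(1+B).\tag{6}$$
If $z\le\varphi$, then $f\le f_0$, so (6) gives $B>\beta_0$. If $z>\varphi$, then $1+B\ge f/a\ge(1+z)/2$, and again $B>\beta_0$.

In the latter case, replace $z$ by $\varphi$ and $f$ by $f_0$. This preserves (4), (5), $f>\psi(1+B)$ and $f\le F(P)$, which are all that we use below. We may thus write
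$$z=\varphi-t,\qquad B=\beta_0+\varepsilon,\qquad 0\le t<0.08,\quad 0<\varepsilon<0.103.$$
With $D=\varphi^2-\kappa=1.1708\ldots$, direct expansion gives
$$f=f_0-\beta_0t+\frac{t^2}{2\varphi^2z},\qquad \psi(1+B)=f_0-(2-\varphi)\varepsilon+\frac{\kappa^3\varepsilon^2}{D^2(D+2\varepsilon)}.$$
Therefore
$$\beta_0t-0.125t^2<(2-\varphi)\varepsilon-1.6\varepsilon^2.$$
Since $t<0.08$, this implies $t<1.28\varepsilon$. Substituting this in the term $0.125t^2$ yields
$$t<1.237\varepsilon-4.5\varepsilon^2.\tag{7}$$

*Step 2: A lower bound on $\beta$.* The two steeper top edges and the levels $-\beta$ and $1+g$ bound a trapezoid containing $P$. Its height is $1+B$, and its middle chord has length $1+(1+\beta-g)/(2\gamma)$. Theorem 4 and $\gamma\ge z-\beta$ give
$$\frac{(1+z)^2}{2z}=f\le c\,\frac{(1+z)^2-(z-B)^2}{2(z-\beta)}.$$
Equivalently, $\beta\ge z-cz(1-\omega^2)$, where
$$\omega=\frac{z-B}{1+z}=\frac12-\frac{t+2\varepsilon}{2(1+z)}.$$
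Using $(1/2-y)^2\ge1/4-y$ and $z/(1+z)\le1/\varphi$, we obtain
$$\beta\ge z\Big(1-\frac\varphi2\Big)-\frac{t+2\varepsilon}{3}\ge\beta_*:=\beta_0-\frac{2\varepsilon}3-0.53t.\tag{8}$$
Note that $\beta_*>0.19$. So the $m_j$ are positive. By (4) and (5), $\rho_j>0$, so the $m_j$ and $i_j$ are finite.

*Step 3: Reduction to $\beta=\beta_*$.* The rest of the proof is algebraic. For $r_j\ge m_j$, with at most one $r_j$ infinite, consider
$$\lambda\mapsto h(r_1-\lambda m_1,\,r_2-\lambda m_2)+\lambda\beta,\qquad 0\le\lambda\le1.$$
This function is concave, and by (1) it is largest at $\lambda=0$. Hence it is nonincreasing.

Take $\lambda=\beta_*/\beta$. Add $(1-\lambda)m_j$ to both $i_j$ and $o_j$, and then replace $m_j$ by $\lambda m_j$. The numbers $\rho_j$ and $s_j$ do not change, and (5) remains true with $\beta_*$ in place of $\beta$. For the new slopes, put $g'=h(i_1,i_2)$ and $B'=\beta_*+g'$. The same monotonicity gives $B'\ge B>\beta_*$. In particular, the new $i_j$ are positive.

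*Step 4: Combining the wide frames.* Put $\eta_j=i_j/(1+i_js_{j'})$. Then $\eta_j=h(i_j,1/s_{j'})\ge h(i_j,o_{j'})$, so (5) gives
$$\rho_j+\eta_j+s_{j'}\ge z+1/z-\beta_*.\tag{9}$$
We have $1/z\ge2\beta_0+t/\varphi^2$, and $\varepsilon\ge0.808t$ by (7). Hence $1/z-\beta_*\ge0.309+1.44t$, and Lemma 7 applies to both triples $(i_j,m_j,s_{j'})$. By (4), the two values of $L$ sum to at most $\Lambda=0.84$.

Let $T=2z+1/z$. We use (9) and (4) for the first inequality below. The second follows from Lemma 7 and the Cauchy–Schwarz inequality:
$$\frac1{\beta_*}+2\beta_*-T\ \ge\ \sum_{j=1}^2\Big(\frac1{m_j}-\rho_j-\eta_j\Big)\ \ge\ \frac{(1/\beta_*-\Lambda)^2}{1/g'+1/\beta_*}.$$
With $K=\Lambda(2-\Lambda\beta_*)$, this rearranges to
$$(T-2\beta_*-K)B'\le1-\beta_*K.$$
The coefficient of $B'$ is positive, since $T>3.7$, $2\beta_*<0.62$ and $K<1.68$. We may therefore replace $B'$ by $B$, which gives
$$B(T-2B)-1\le(B-\beta_*)(K-2B).\tag{10}$$

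*Step 5: The contradiction.* We have $T\ge2\varphi+1/\varphi-\varphi t$ and $t\le1.237\varepsilon$. The left side of (10) is thus at least
$$\varphi^2\varepsilon-\frac t2-2\varepsilon^2-\varphi\varepsilon t\ \ge\ 2.618\varepsilon-0.5t-4.01\varepsilon^2.$$
On the right side, $B-\beta_*=5\varepsilon/3+0.53t$ and
$$K-2B\le0.844-1.529\varepsilon+0.374t\le0.844.$$
The right side is therefore at most $1.407\varepsilon+0.448t$. Combining these bounds with (7),
$$1.211\varepsilon-4.01\varepsilon^2\le0.948t<1.173\varepsilon-4.26\varepsilon^2.$$
This is impossible for $\varepsilon>0$, so (2) is false. Equality for the regular pentagon was shown in Section II-B. ∎

**Corollary 9:** Every finite set $S$ of sensors with planar convex polygonal measurements contains a set $S'$ of at most four sensors with $|\mu(S')|\le\kappa|\mu(S)|$. The factor $\kappa$ is optimal, even for cone-shaped measurements.

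**Proof:** If $0<|\mu(S)|<\infty$, apply Theorem 8. If the area is infinite, there is nothing to prove. If it is zero, the interiors of the reports have no common point. By Helly's theorem, the same is true of at most three of them, and these give area zero. Optimality was shown in Section II-B. ∎

**Running Time:** If each of $n$ reports is defined by a bounded number of half-planes, enumeration finds the best four sensors in $O(n^4)$ time.

## IV. EXTENSION TO OTHER CONVEX MEASUREMENTS

**Corollary 10:** Every finite family of convex sets in the plane has a subfamily of at most four sets whose intersection has at most $\kappa$ times the area of the whole intersection. No smaller constant has this property.

**Proof:** The cases of zero and infinite area are handled as in Corollary 9. Otherwise we may replace the sets by their closures, which changes none of the areas. Write each set as the intersection of a decreasing sequence of convex polygonal sets. The intersections of the approximating families are eventually bounded, and their areas tend to the area of the whole intersection. Apply Corollary 9 to each approximating family. Some choice of indices occurs infinitely often, and this choice has the required property. ∎

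Thus the optimal planar constant $v(2)$ in the theorem of [3] is $1+1/\sqrt5$. For example, the colorful theorem of [7] holds with the constant $4096\,v(2)$, which is evaluated there as $2^{18}\pi$. Corollary 10 lowers it to less than $5928$.

## V. CONCLUDING REMARKS

We studied the cost of forming an enclosing quadrilateral from actual measurements. For planar convex polygonal measurements, four sensors match every enclosing parallelogram. They come within $(1+\sqrt5)/3$ of every enclosing convex quadrilateral, and within $1+1/\sqrt5$ of the full network. The regular pentagon shows that both factors are exact.

Since $c\cdot3/\sqrt5=\kappa$, Kuperberg's conjecture and Theorem 4 would together imply Theorem 8. Our argument establishes this consequence unconditionally, but it does not prove the conjecture. We also leave open the exact factors for five or more sensors, and whether affinely regular pentagons are the only extremal polygons in Theorem 8.
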